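# Box and Snake Samplers: Optimal Mixing for Binary Tensors with Fixed Line Sums

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider sampling a $d$-way binary tensor with all line sums prescribed, the problem behind exact tests for the absence of $d$-way interaction. Suppose the line sums are attained by some real array with entries bounded away from $0$ and $1$. We prove that resampling a random box of bounded size mixes in $\Theta(N\log N)$ steps from the worst starting table, where $N$ is the number of cells. This holds in every fixed dimension, for the uniform distribution and for arbitrary bounded cell weights. For three-way tensors whose layers have common margins, a two-layer version of the Snake algorithm achieves the same bound, although the classical $2\times2\times2$ swap chain can be frozen. Both results follow from a logarithmic Sobolev inequality of optimal order.

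## 1 Introduction

Many binary data sets have more than two indices. An ecological survey may record the presence of species $i$ at site $j$ in year $k$, and a repeated examination may record whether student $i$ solves item $j$ on occasion $k$. The analogue of the Rasch model for such data has independent entries with
$$\operatorname{logit}\mathbb P(Y_{ijk}=1)=\alpha_{ij}+\beta_{ik}+\gamma_{jk}.$$
Its sufficient statistics are the sums along all axis-parallel lines. Given these sums the table is uniform, so an exact goodness-of-fit test calls for a uniform binary tensor with fixed line sums. A known offset in the model leads to a weighted version of the problem.

Tensors are much harder than matrices. Deciding whether three-way line sums are feasible is NP-complete (Irving and Jerrum, 1994), and the moves needed to connect three-way tables can be arbitrarily complicated (De Loera and Onn, 2006). Some assumption on the margins is therefore needed.

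Existing samplers are of two kinds. Sequential importance sampling was extended to binary tensors by Xi, Yoshida and Haws (2011), who assess it by simulation. Markov chain methods follow Diaconis and Sturmfels (1998), and for binary tensors even their irreducibility is delicate (Hara and Takemura, 2010). Related counting and reconfiguration problems are studied by Kuperberg, Lovett and Peled (2017) and by Keevash and Lim (2026).

More is known for matrices. Fu, Qin and Wang (2026) prove polynomial mixing of the swap chain for all margins. Much sharper bounds and linear-time samplers are available for sparse degree sequences (Arman, Gao and Wormald, 2021; Tikhomirov and Youssef, 2023; Robertson, 2026). Nie, Wang and Zhang (2026) introduce the Snake algorithm, which flips the first loop of a random alternating path. They ask for efficient samplers for tensors and for non-uniform targets, and suggest that loop-finding may help with tensors.

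We answer both questions for margins in the interior of the feasible region and bounded weights.

- In every fixed dimension, resampling boxes of bounded size has mixing time $\Theta(N\log N)$. Given one table, an almost exact sample therefore costs $O(N\log N)$ operations.
- For three-way tensors whose layers share their margins, Snake loops alone achieve this bound.

We are not aware of an earlier polynomial bound on the worst-case mixing time for this class when $d\ge3$. For $m\times n$ matrices with interior margins, our result lowers the bound for the swap chain from $O(m^3n^3)$ to the optimal $O(mn\log(mn))$.

Section 2 describes the algorithms. Section 3 states the results and explains the method. All proofs of the mixing results are in Appendix A.

## 2 The Algorithms

Fix $d\ge2$. The set of cells is $\Omega=[n_1]\times\dots\times[n_d]$, and $N=|\Omega|$. A *line* is obtained by fixing all coordinates but one. Let $\Sigma\ne\varnothing$ be the set of binary arrays with prescribed line sums. The target is
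$$\pi(Y)\propto\prod_{c\in\Omega}\lambda_c^{Y_c},\qquad Y\in\Sigma .$$
We call the instance **$\delta$-interior** if $n_a\ge N^\delta$ for all $a$, if $\delta\le\lambda_c\le1/\delta$ for all $c$, and if some real array $q\in[\delta,1-\delta]^\Omega$ has the prescribed line sums.

For example, an $n\times\dots\times n$ tensor with all line sums equal to $r\in[\delta n,(1-\delta)n]$ has interior margins. So, with high probability, does a large table with independent entries whose probabilities lie in $[2\delta,1-2\delta]$.

### 2.1 Motivation: From swaps to loops and boxes

The smallest move that preserves line sums flips an alternating $2\times\dots\times2$ cube. It is insufficient even for constant margins. Let $\ell\ge3$ be a prime dividing $n$, and put $Y_{ijk}=1$ exactly when $\ell$ divides $i+j+k$. Every alternating loop in the difference of two layers has length divisible by $2\ell$. Thus no cube can be flipped, although longer loops are plentiful. The size of the moves must be allowed to depend on $\delta$, but we will see that it need not depend on $N$.

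### 2.2 The Box algorithm

**Algorithm 1 (one step).**

1. In each direction choose $K$ distinct indices uniformly. Let $R$ be their product.
2. Resample the entries in $R$ from $\pi$, conditionally on all other entries.

### 2.3 The Tensor Snake algorithm

Here $d=3$ and $\lambda\equiv1$.

**Algorithm 2 (one step).** With probability $1/2$ do nothing. Otherwise:

1. Choose $R$ as above, and choose two parallel layers of $R$ uniformly.
2. Form a digraph on their rows and columns. Draw $j\to i$ if the layers read $(1,0)$ at position $(i,j)$, and $i\to j$ if they read $(0,1)$.
3. From a uniform vertex, follow uniform outgoing arcs until a vertex repeats. If there is no outgoing arc, stop without changing the table.
4. Exchange the entries of the two layers along the resulting cycle.

We call step 4 a *loop flip*. For fixed $K$, a step of either algorithm takes $O(1)$ arithmetic operations and random draws.

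## 3 Theoretical analysis

For a reversible kernel $P$, write $\mathcal E(g)=\langle g,(I-P)g\rangle_\pi$. Also write $\operatorname{Ent}f=\pi(f\log f)-\pi(f)\log\pi(f)$, and let $t_{\rm mix}(\alpha)$ be the worst-case time to reach total-variation distance $\alpha$.

### 3.1 Correctness

Algorithm 1 is an average of conditional expectations. It is therefore reversible and positive semidefinite.

A loop flip preserves all line sums and reverses a directed cycle, so it preserves out-degrees. As in Nie, Wang and Zhang (2026), keeping the initial path and traversing the cycle backwards gives an equally likely return move. Hence Algorithm 2 is symmetric, and laziness makes it positive semidefinite. Irreducibility of both chains is part of the next two theorems.

### 3.2 Mixing time

**Theorem 1 (All interior margins).** *For all $d$ and $\delta$ there is $K_0$ with the following property. For each $K\ge K_0$ there is $C$ such that, on every $\delta$-interior instance with $N\ge C$, Algorithm 1 satisfies*
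$$\operatorname{Ent}(g^2)\le CN\,\mathcal E(g)\qquad\text{for all }g:\Sigma\to\mathbb R .$$
*Moreover, $t_{\rm mix}(\alpha)\le CN\log(N/\alpha)$ for $0<\alpha<1$, and $t_{\rm mix}(1/4)\ge C^{-1}N\log N$.*

In particular, moves of bounded size connect all tables with interior margins.

**Theorem 2 (Loops suffice).** *Let $d=3$ and $\lambda\equiv1$. Suppose in addition that the prescribed row and column sums of the layer $Y(\cdot,\cdot,k)$ do not depend on $k$. Then Theorem 1 also holds for Algorithm 2.*

Two consequences follow by comparison of Dirichlet forms.

- Under the hypotheses of Theorem 2, Algorithm 2 with $R=\Omega$ mixes in polynomial time. Indeed, it performs each loop flip of length at most $2K_0$ with probability $N^{-O(1)}$.
- For $d=2$, swaps connect all fillings of a box with given margins (Ryser, 1957). The Dirichlet form of Algorithm 1 is thus at most a constant times that of the lazy Metropolis swap chain, which consequently mixes in $O(N\log N)$ steps.

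We now outline the proof. Let $\nu=f\pi$, and relabel the indices at random. Then $\nu$ is nearly invariant under every fixed local update, with an error $\varepsilon$ of order $\mathcal E(\sqrt f)^{1/2}$. We expose the table in a suitable order and show that each cell contributes $O(\varepsilon^2)$ to the relative entropy. The reason is that conditional moments under $\nu$ and under $\pi$ satisfy nearly the same linear switching equations, and these equations are stable. Small leftover boxes are handled by storing forbidden entries temporarily in other cells.

Several ingredients have precedents. Sequential exposure is the method of Lu and Yau (1993). Contraction of switching recursions is central to Liebenau and Wormald (2024), and nearly invariant measures are studied by Liu et al. (2024). We use the maximum-entropy table of Barvinok and Hartigan (2010) and standard arguments for exchangeable arrays (Kallenberg, 2005). The storage device is inspired by the improper entries of Jacobson and Matthews (1996) and by absorption in design theory (Keevash, 2014). The lower bound adapts Hayes and Sinclair (2007).

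## 4 Conclusion

Binary tensors with interior line sums can be sampled, uniformly or with bounded weights, within a logarithmic factor of the time needed to write one down. The result is asymptotic. The constant $K_0$ comes from a compactness argument, and finding a practical value is an open problem. We also do not treat sparse margins, and we do not know whether loop flips suffice for all interior three-way margins.

## Appendix A. Proofs of the theoretical results

We prove both theorems together and call the setting of Theorem 2 the *Snake case*. Constants $C$ depend on $d$ and $\delta$, on any subscripts shown, and, from Section A.5 onward, on $K$. We assume that $N$ is large.

### A.1 Notation and the fitted table

A *box* is a product of index sets. A direction is *free* if its index set has more than one element, and the sizes of these sets are the *sides*. The *dimension* is the number of free directions, and a box of dimension $d$ is *full*. Lines of a box run in its free directions. A *flat* of a box is obtained by fixing any subset of its free coordinates.

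Let $c,o$ be cells of a box that differ in every free direction. They span a *cube* $\tau(c,o)$ with *root* $c$ and *apex* $o$. For a set $I$ of free directions, the corner $c^I$ takes its coordinates in $I$ from $o$ and the others from $c$. It has sign $(-1)^{|I|}$. Identify the cube with this signed array. If $v$ has zero line sums on the box, then for any fixed $o$,
$$v=\sum_c v_c\,\tau(c,o),\tag{1}$$
where $c$ ranges over the cells that differ from $o$ in every free direction. Indeed, the difference of the two sides has zero line sums and vanishes at all these cells.

Let $\Pi_a$ average along direction $a$ of the box, and put $Q_J=\prod_{a\in J}(1-\Pi_a)$. When $J$ consists of all free directions, we write $Q$. This is the orthogonal projection onto arrays with zero line sums. Norms and inner products on a flat $F$ use its uniform probability measure.

**Lemma 1.** *(a) There are $\kappa=\kappa(d,\delta)>0$ and $p\in[\kappa,1-\kappa]^\Omega$ with the prescribed line sums such that $\pi=\mu(\cdot\mid\Sigma)$, where $\mu$ is the product Bernoulli$(p)$ measure. In the Snake case, $p$ is constant in direction $3$.*

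*(b) Put $w=p(1-p)$. For every array $u$ on a box and every cell $c$ of that box,*
$$|u_c|\le C\sum_{F\ni c}\Big(\|Qu\|_{L^2(F)}+\sum_a\|\Pi_a(wu)\|_{L^2(F)}\Big).$$

*Proof.* Let $F$ have free directions $J$. Expanding the factors of $Q$ outside $J$ gives, in both $L^1$ and $L^2$,
$$\|Q_Ju\|_F\le\|Qu\|_F+2^d\sum_{F'\supsetneq F}\|u\|_{F'}.\tag{2}$$

(a) Maximize $\sum_c[H(p_c)+p_c\log\lambda_c]$ subject to the line sums, where $H$ is binary entropy. Since $q$ is feasible, the unique maximizer lies in $(0,1)^\Omega$. Hence $u=\operatorname{logit}p-\log\lambda$ satisfies $Qu=0$, which gives $\pi=\mu(\cdot\mid\Sigma)$. Uniqueness gives the assertion for the Snake case.

Pointwise, $(p-q)u\ge\frac\delta2|u|-C$. Since $p-q$ has zero line sums,
$$\tfrac\delta2\|u\|_{L^1(F)}-C\le\langle p-q,Q_Ju\rangle_F\le\|Q_Ju\|_{L^1(F)}.$$
By (2) and downward induction on the dimension of $F$, the array $u$ is bounded.

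(b) Write $\langle wu,u\rangle_F=\langle wu,Q_Ju\rangle_F+\langle(1-Q_J)wu,u\rangle_F$. This gives
$$\kappa^2\|u\|_{L^2(F)}\le\|Q_Ju\|_{L^2(F)}+\sum_{a\in J}\|\Pi_a(wu)\|_{L^2(F)}.$$
Apply (2) and the same induction. ∎

Put $\xi_c=(Y_c-p_c)/w_c$ and $\xi_A=\prod_{c\in A}\xi_c$. For a binary pattern $x$ on $A$, define its *normalized indicator* $\chi^x=\mathbf 1\{Y_A=x\}/\mu(x)$. For one cell these are $1+(1-p_c)\xi_c$ and $1-p_c\xi_c$.

For a full cube $\tau=\tau(c,o)$, let $G_\tau=\chi^{x}-\chi^{1-x}$, where $x$ is the alternating pattern with $x_c=1$. Then
$$G_\tau=\sum_I(-1)^{|I|}\xi_{c^I}+\sum_{A\subset\tau,\ |A|\ge2}b_A(p)\,\xi_A,\qquad |b_A|\le2.\tag{3}$$

### A.2 Local stationarity

Two fillings of a full box $R$ are in the same *class* if they have the same line sums. In the Snake case we require instead that they be connected by loop flips inside $R$. Let $\mathsf H_R$ be the kernel that resamples $R$ from $\mu$ conditioned on the current class. In both cases $\mathsf H_\tau G_\tau=0$.

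Below, $Y$ is a random binary array on a set of cells. It comes with an *environment*, a random variable that determines $p$ and the line sums of $Y$. Let $\mathcal F_\Gamma$ be generated by the environment and the entries outside $\Gamma$. It determines the line sums inside $\Gamma$. We write $\|\cdot\|_r$ for $L^r$ norms of random variables.

We say that $Y$ is **$\varepsilon$-stationary on $\Gamma$** if
$$\big\|\mathbb E[\phi-\mathsf H_R\phi\mid\mathcal F_R]\big\|_2\le\varepsilon\|\phi\|_\infty$$
for every full box $R\subset\Gamma$ of side $2$ or $K$, and every function $\phi$ of the environment and the array. In particular, if $\tau\subset\Gamma$ and $\psi$ does not depend on the entries in $\tau$, then
$$\big\|\mathbb E[G_\tau\psi\mid\mathcal F_\Gamma]\big\|_2\le C\varepsilon\|\psi\|_\infty.\tag{4}$$

A box is **$\zeta$-level** if the mean of $Y-p$ on each of its lines is at most $\zeta$ in absolute value.

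For a cell $c$ of a full box $B$, define the *discrepancy*
$$h(c,B)=\max_x\big|\operatorname{avg}_o\chi^x-1\big|.$$
Here $o$ ranges over the apexes for $c$ in $B$, and $x$ assigns bits to some of the corners $c^I$ with $I\ne\varnothing$. Always $h\le C$.

We use two sampling facts. Fix the array, let $B$ have sides at least $m\ge k$, and let $R\subset B$ be a uniform box of side $k$ containing $c$.

**(S1)** If $k$ is large and $B$ is $\frac12k^{-1/4}$-level, then with probability at least $1/2$ the box $R$ is $k^{-1/4}$-level and $|h(c,R)-h(c,B)|\le Ck^{-1/2}$. This follows from Hoeffding's inequality for each line and Chebyshev's inequality for each pattern.

**(S2)** Define $h^{\rm out}$ like $h(c,B)$, using only apexes with no coordinate in the index sets of $R$. Then $h^{\rm out}$ is $\mathcal F_R$-measurable, and $|h^{\rm out}-h(c,B)|\le Ck/m$.

### A.3 Resampling a large box reduces discrepancy

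**Lemma 2.** *Let $\eta>0$, and let $K$ be sufficiently large. Let $R$ be a full box of side $K$, and let $p\in[\kappa,1-\kappa]^R$, constant in direction $3$ in the Snake case. If $Y$ has law $\mu$ conditioned on a $K^{-1/4}$-level class, then $\mathbb P(h(c,R)>\eta/4)\le1/8$ for every $c\in R$.*

*Proof.* Suppose this fails along a sequence with $K\to\infty$. In each direction call the index of the offending cell $*$, and label the other indices $0,1,-1,2,\dots$ in uniform random order. Along a subsequence, $(p,Y)$ converges in law to an array on $(\mathbb Z\cup\{*\})^d$. Three properties pass to the limit.

1. The law is invariant under injections of $\mathbb Z$, applied separately in each direction.
2. The mean of $Y-p$ over $k$ integer positions of a line exceeds $t$ in absolute value with probability at most $2e^{-kt^2/2}$.
3. Let $x,x'$ be patterns on a finite set $A$ with equal line sums. In the Snake case assume that $A$ lies in two parallel layers, so that $x-x'$ splits into loops. Then $\mathbb E[\chi^x-\chi^{x'}\mid p,Y_{A^c}]=0$.

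Let $W_c$ be the conditional expectation of $Y_c$ given $p$ and all other entries. Say that $c$ has *type* $J$ if its coordinates are positive in $J$ and equal to $*$ elsewhere. We prove that $W_c=p_c$ for every nonempty type $J$, by downward induction on $|J|$.

This suffices. It makes the cells of nonempty type independent Bernoulli$(p)$ given $p$. Using the apexes $(1,\dots,1)$ and $(2,\dots,2)$, we then get $\mathbb E(\operatorname{avg}_o\chi^x-1)^2\to0$ for every $x$, a contradiction.

*A product identity.* Let $c$ have type $J$. In each direction $a$, take an injection that fixes $*$ and $c_a$ and sends all other indices to negative integers. By property 1, conditioning only on the image subarray, without $Y_c$, gives a conditional expectation with the same $L^2$ norm as $W_c$. The two therefore coincide. In particular, $W_c$ does not depend on the entry of any cell whose type contains $J$.

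Let $A$ be a finite set of cells whose types contain $J$. By this observation and the induction hypothesis, every $W_c$ with $c\in A$ is determined by $(p,Y_{A^c})$. Given these data, the entries in $A$ are thus independent with means $W_c$. Together with property 2, this shows that
$$\text{the largest absolute line mean of }W-p\text{ on }[k]^J\text{ tends to }0\text{ in probability.}\tag{5}$$

Let $z\in\{0,\pm1\}^{\mathbb N^J}$ have finite support and zero line sums. Extend it to a $d$-dimensional array by tensoring with $\mathbf 1_*-\mathbf 1_1$ in each direction outside $J$. The new cells have larger type, so their normalized indicators have conditional mean $1$. Property 3 gives, almost surely,
$$\prod_{z_c=1}\frac{W_c}{p_c}\prod_{z_c=-1}\frac{1-W_c}{1-p_c}=\prod_{z_c=1}\frac{1-W_c}{1-p_c}\prod_{z_c=-1}\frac{W_c}{p_c}.\tag{6}$$
The only exception is the Snake case with $|J|=3$, where we know (6) just for $z$ supported on two layers.

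*Solving the identity.* Set that exception aside, and suppose that $\mathbb E(W_c-p_c)^2>2\theta_0>0$. Let $\theta$ be small in terms of $\theta_0$ and $\kappa$. By (5), for large $k$ the support of the law of $(W,p)$ on $[k]^J$ contains a point $(\bar W,\bar p)$ for which $g=\bar W-\bar p$ satisfies
$$\operatorname{avg}g^2\ge\theta_0,\qquad\|Qg-g\|_\infty\le\theta.$$
Choose a rational array $v$ with zero line sums and $\|v-g\|_\infty\le2\theta$. Then $|v|\le1$. Let $t$ be a common denominator of its entries.

Repeat every index of $(\bar W,\bar p)$ exactly $t$ times. The result lies in the support of the law on $[kt]^J$. To see this, repeat one index at a time. By de Finetti's theorem the corresponding slices are conditionally i.i.d., so an open condition of positive probability can be met by $t$ slices at once.

In the block replacing $c$, put $z=\operatorname{sign}v_c$ where the sum of the local coordinates modulo $t$ is less than $t|v_c|$, and $z=0$ elsewhere. Each line of that block sums to $tv_c$, so $z$ has zero line sums. By continuity (6) holds on the support, and it yields
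$$\prod_c\Big(\frac{\bar W_c}{\bar p_c}\Big)^{v_c^+}\Big(\frac{1-\bar W_c}{1-\bar p_c}\Big)^{v_c^-}=\prod_c\Big(\frac{1-\bar W_c}{1-\bar p_c}\Big)^{v_c^+}\Big(\frac{\bar W_c}{\bar p_c}\Big)^{v_c^-}.$$
If $\bar W_c=0$ then $v_c<0$, and if $\bar W_c=1$ then $v_c>0$. Hence the left side is positive, and positivity of the right side excludes both values. Taking logarithms gives
$$\operatorname{avg}_c\,v_c(\operatorname{logit}\bar W_c-\operatorname{logit}\bar p_c)=0.$$
A term with $|g_c|\ge4\theta$ is at least $2g_c^2$, and every other term is $O(\theta^2)$. The average is therefore at least $2\theta_0-C\theta^2>0$, a contradiction.

*The Snake case with $|J|=3$.* Put $g_{ij}=W_{ij1}-W_{ij2}$. Draw $j\to i$ if $g_{ij}>0$, and $i\to j$ if $g_{ij}<0$. A directed cycle would contradict (6): the factors involving $p$ cancel, and $W(1-W')>(1-W)W'$ whenever $W>W'$.

The first $k$ rows and $k$ columns therefore have a topological ordering, with positions $r_i,r'_j\in[2k]$. By (5),
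$$\sum_{i,j}|g_{ij}|\,|r_i-r'_j|=\sum_{i,j}g_{ij}(r_i-r'_j)=o(k^3)$$
in probability. For each $\theta>0$, only $O(\theta k^2)$ pairs have $|r_i-r'_j|\le\theta k$. Thus $g=0$ almost surely. So $W-p$ is constant in direction $3$, and (5) gives $W=p$. ∎

### A.4 Two moment inequalities

The first inequality controls moments of high degree.

**Lemma 3.** *Let $Y$ be $\varepsilon$-stationary on $\Gamma$, and let $E\in\mathcal F_\Gamma$. Let $m$ be large and let $A\subset\Gamma$ have size $1\le s\le m^{1/8}$. Suppose each $c\in A$ lies in a full box $B(c)\subset\Gamma$ with sides at least $m$. Then, with $C_0=C_0(d,\delta)$,*
$$\big\|\mathbf 1_E\,\mathbb E[\xi_A\mid\mathcal F_\Gamma]\big\|_2\le C_0^s\Big(\varepsilon+\Big\|\mathbf 1_E\prod_{c\in A}\big(h(c,B(c))+m^{-1/8}\big)\Big\|_2\Big).$$

*Proof.* For each $c$, draw $\lceil m^{1/4}\rceil$ independent uniform apexes in $B(c)$. Let $\bar G_c$ be the mean of the corresponding $G_\tau$, and put $r_c=\xi_c-\bar G_c$. Given the array, the $r_c$ are independent. The expectation of $|r_c|$ over the apexes is at most $C(h(c,B(c))+m^{-1/8})$.

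With probability at least $1/2$, in every direction the apex coordinates are distinct from one another and from those of $A$. Condition on this event. Cubes with different roots are then disjoint. By telescoping, $\xi_A-\prod_c r_c$ is a sum of $s$ terms $\bar G_c\psi_c$, where $|\psi_c|\le C^s$ and $\psi_c$ does not involve the cubes rooted at $c$. Apply (4) to these terms and average over the apexes. The conditioning costs at most a factor $2$ in the bound on $\prod_c|r_c|$. ∎

The unexposed part of the table will have the following shape. Take nested boxes $B_d^+\supset\dots\supset B_j^+$, where $B_i^+$ has dimension $i$. For $i>j$, obtain $B_i$ from $B_i^+$ by deleting the $(i-1)$-dimensional slice that contains $B_{i-1}^+$. Put $B_j=B_j^+$.

We call $\Gamma=B_d\cup\dots\cup B_j$ a **staircase**. Its *width* is the smallest side of any $B_i$, and the cells of $B_i$ have *rank* $i$. A full box is a staircase. We need two properties.

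- A line $\ell$ of $B_i$ extends to a line $\bar\ell$ of $\Omega$ that meets $\Gamma\setminus B_i$ in at most one cell. We call $\Gamma$ *$\zeta$-level* if $|\sum_{\bar\ell\cap\Gamma}(Y-p)|\le\zeta|\ell|$ for all such lines.
- Extend $B_i$ to a full box $\widehat B_i$ as follows. For each $l>i$, use the index set of $B_l^+$ in the direction that is free in $B_l^+$ but not in $B_{l-1}^+$. Every cell of $\widehat B_i\setminus B_i$ lies in $\Gamma$ and has rank greater than $i$. Its rank is the largest $l$ whose coordinate was changed.

The second inequality controls low moments by high ones.

**Lemma 4.** *Let $Y$ be $\varepsilon$-stationary on a staircase $\Gamma$ of width at least $m$. Let $E\in\mathcal F_\Gamma$ be an event on which $\Gamma$ is $\zeta$-level. Let $\rho$ be either the conditional law of $Y_\Gamma$ given $\mathcal F_\Gamma$, or this law minus $\mu$ conditioned on the same line sums in $\Gamma$. Put*
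$$M_s=\max_{A\subset\Gamma,\ |A|=s}\|\mathbf 1_E\,\rho(\xi_A)\|_2 .$$
*If $S\ge1$ and $\zeta+S/m\le1/C_0$, where $C_0=C_0(d,\delta)$ is large, then*
$$\max_{1\le s\le S}M_s\le C_0^S\Big(\varepsilon+\max_{S<s\le S+2^d}M_s\Big)+C_0(\zeta+S/m)M_0 .$$

*Proof.* Absorb $\mathbf 1_E$ into $\rho$. For a large constant $\beta$, put
$$\operatorname{wt}(A)=\prod_{c\in A}\beta^{1+\operatorname{rank}(c)},\qquad X=\max_{1\le|A|\le S+2^d}\operatorname{wt}(A)\,\|\rho(\xi_A)\|_2 .$$
Fix $A=A'\sqcup\{c_0\}$ with $|A|\le S$ and $c_0\in B_i$, and write $\omega=\operatorname{wt}(A)$. On $B_i$ define $u_c=\rho(\xi_{A'}\xi_c)$ for $c\notin A'$, and $u_c=0$ otherwise. Then $\|u_c\|_2\le X/\omega$. We estimate the two quantities in Lemma 1(b).

Let $c\in B_i\setminus A'$. Average $\rho(\xi_{A'}G_{\tau(c,o)})$ over the apexes $o\in\widehat B_i$ that share no coordinate with $A'\cup\{c\}$. By (4), the result has norm at most $C^S\varepsilon$. Now expand it using (3).

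Only an $O(S/m)$ fraction of the cells $o$ was omitted. The linear terms inside $B_i$ therefore give $(Qu)_c$, up to an error of norm $O(S/m)X/\omega$. Every other term adds to $A'$ either one cell of higher rank or at least two cells of rank at least $i$. Its weight is at least $\beta\omega$. Hence
$$\|(Qu)_c\|_2\le C^S\varepsilon+C(\beta^{-1}+S/m)X/\omega .$$
For $c\in A'$ we use the trivial bound $2^dX/\omega$. These cells form at most an $S/m$ fraction of any flat through $c_0$.

On a line $\ell$ in direction $a$, we have $\Pi_a(wu)=|\ell|^{-1}\rho\big(\xi_{A'}\sum_{\ell\setminus A'}(Y-p)\big)$. The sum over $\bar\ell\cap\Gamma$ is constant under $\rho$ and at most $\zeta|\ell|$ in absolute value. It has at most $S$ additional terms. Use the identity $(Y_c-p_c)\xi_c=1+(1-2p_c)\xi_c$ for those in $A'$. We obtain moments of sets that differ from $A'$ in at most one cell, with total coefficient $O(\zeta+S/m)$. Thus
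$$\|\Pi_a(wu)_c\|_2\le C\beta^{2d+2}(\zeta+S/m)(X+M_0)/\omega .$$

Lemma 1(b) now gives
$$\omega\|u_{c_0}\|_2\le(C\beta^{d+1})^S\varepsilon+C\big(\beta^{-1}+\sqrt{S/m}\big)X+C\beta^{2d+2}(\zeta+S/m)(X+M_0).$$
Choose $\beta$, and then $C_0$, so that the total coefficient of $X$ is at most $1/2$. If the maximum defining $X$ is attained with $|A|\le S$, absorb that term. Otherwise, $X\le\beta^{(d+1)(S+2^d)}\max_{S<s\le S+2^d}M_s$. ∎

Take $C_0\ge2$ large enough for both lemmas, and put $\eta=1/(4C_0^2)$. Choose $K_0$ so that, for every $K\ge K_0$, Lemma 2 holds and (S1) holds for $k=K$ with error at most $\eta/4$. Fix such a $K$.

### A.5 Discrepancy under local stationarity

**Lemma 5.** *Let $Y$ be $\varepsilon$-stationary on a full box $B$ with sides at least $m$. Let $E\in\mathcal F_B$ be an event on which $B$ is $\zeta$-level. For every $c\in B$ and every $r$ larger than a constant,*
$$\mathbb E[\mathbf 1_E\,h(c,B)^r]\le C_r\big(\varepsilon^2+(\zeta+1/m)^{r/40}\big).$$

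*Proof.* We may assume that $\zeta+1/m$ is small. Put $T(t)=\mathbb P(E,\ h(c,B)>t)$.

*Step 1: a fixed threshold.* Let $R\subset B$ be an independent uniform box of side $K$ through $c$. Let $\Delta=CK/m$ be the error in (S2). For $t\ge\eta/2$, the event
$$E'=E\cap\{h^{\rm out}>t\}\cap\{R\text{ is }K^{-1/4}\text{-level}\}$$
belongs to $\mathcal F_R$ and has probability at most $T(t-\Delta)$. Let $\phi=\mathbf 1\{h(c,R)>\eta/4\}$. By (S1), Lemma 2 and stationarity,
$$\tfrac12T(t+\Delta)\le\mathbb E[\mathbf 1_{E'}\phi]\le\tfrac18T(t-\Delta)+\varepsilon\sqrt{T(t-\Delta)} .$$
Hence $T(t+\Delta)\le\frac12T(t-\Delta)+4\varepsilon^2$. Iterating from $\eta/2$ to $\eta$ gives
$$\mathbb P(E,\ h(c,B)>\eta)\le8\varepsilon^2+Ce^{-m/C}\,\mathbb P(E).\tag{7}$$

*Step 2: a polynomial rate.* Suppose for this step that $B$ has large side $k$ and that $\zeta=k^{-1/4}$. Apply Lemma 4 to the conditional law, with $S=\lceil\log_2k\rceil$. Here $M_0=\mathbb P(E)^{1/2}$. For $S<s\le S+2^d$, Lemma 3 and (7) give
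$$M_s\le(2C_0\eta)^sM_0+k^C\big(\varepsilon+e^{-k/C}M_0\big).$$
Our choice of $\eta$ ensures $C_0^S(2C_0\eta)^s\le1/k$. Consequently $M_s\le k^C\varepsilon+Ck^{-1/4}M_0$ for $1\le s\le S$.

Expand $(\operatorname{avg}_o\chi^x-1)^2$ over pairs of apexes. An $O(1/k)$ fraction of the pairs share a coordinate. Each other pair gives a bounded combination of $\xi_A$ with $1\le|A|\le2^{d+1}$. Therefore
$$\mathbb E[\mathbf 1_E\,h(c,B)^2]\le k^C\varepsilon\sqrt{\mathbb P(E)}+Ck^{-1/4}\,\mathbb P(E).\tag{8}$$

*Step 3: all thresholds.* Return to the general box, and put $t_*=(\zeta+1/m)^{1/20}$. For small $t\ge t_*$, let $R$ be an independent uniform box through $c$ of side $k=\lceil t^{-16}\rceil$. Apply (8) in $R$ to the event
$$E\cap\{h^{\rm out}>3t/4\}\cap\{R\text{ is }k^{-1/4}\text{-level}\}.$$
By (S1) and (S2),
$$\tfrac18t^2\,T(t)\le k^C\varepsilon\sqrt{T(t/2)}+Ct^4\,T(t/2).$$
So $T(t)\le t^{-C_1}\varepsilon^2+t\,T(t/2)$ whenever $t_*\le t\le t_0$, for constants $C_1$ and $t_0>0$.

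Let $r\ge C_1+2$ and $t_1=\min(t_0,2^{-r})$. The quantity $L=\sup_{t\le t_1}t^{r-1}T(t)$ satisfies $L\le\max(t_*^{r-1},\,\varepsilon^2+L/2)$. Integrate $rt^{r-1}T(t)$, using $T(t)\le T(t_1)$ for $t\ge t_1$ and $h\le C$. ∎

### A.6 Conditional moments on a staircase

**Lemma 6.** *For every $\gamma>0$ there is $\gamma'>0$ with the following property. Let $\Gamma$ be a staircase of width at least $m\ge N^\gamma$. Let $Y$ have law $\mu$ on $\Gamma$, conditioned on any attainable line sums for which $\Gamma$ is $m^{-1/4}$-level. Then*
$$|\mathbb E\,\xi_A|\le C_{\gamma,|A|}\,N^{-\gamma'|A|}\qquad(A\subset\Gamma).$$

*Proof.* The array is $0$-stationary on $\Gamma$. We prove the bound for sets of cells of rank at least $i$ by downward induction, decreasing $\gamma'$ at each stage.

A line of $\widehat B_i$ is either a line of $B_i$, or has all but at most one of its cells in higher ranks. In the first case its mean of $Y-p$ is $O(m^{-1/4})$. In the second case the $2r$-th moment of that mean is at most $C_{\gamma,r}(N^{-\gamma'}+m^{-1/2})^{2r}$. Indeed, terms with exactly $s$ unrepeated cells have frequency $O(m^{-(2r-s)/2})$, and by induction their expectation is $O(N^{-\gamma's})$.

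Thus, for some $\gamma''>0$, the box $\widehat B_i$ is $N^{-\gamma''}$-level except with probability smaller than every power of $N$. Lemma 5 bounds $\|h(c,\widehat B_i)\|_r$ by $C_{\gamma,r}$ times a fixed negative power of $N$, for every $r$. Apply Lemma 3 with $B(c)=\widehat B_{\operatorname{rank}(c)}$, followed by Hölder's inequality. ∎

Now fix a probability density $f$ with respect to $\pi$, and put $\nu=f\pi$. Define
$$D_R(g)=\pi[(g-\mathsf H_Rg)^2],\qquad\varepsilon^2=8\operatorname{avg}_RD_R(\sqrt f)+N^{-2},$$
where the average is over full boxes of side $K$. For Algorithm 1, $\operatorname{avg}_RD_R=\mathcal E$. For Algorithm 2, the chain inside a box is irreducible on each class, and there are finitely many possible classes. So in both cases
$$\varepsilon^2\le C\,\mathcal E(\sqrt f)+N^{-2}.\tag{9}$$

Sample $Y$ from $\nu$, and relabel each direction by an independent uniform permutation. These permutations are the environment. We keep the names $p,\pi,\nu,f$ for the relabeled objects.

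The array is $\varepsilon$-stationary on $\Omega$. Indeed, bounding conditional total variation by Hellinger distance gives, for $|\phi|\le1$,
$$\big\|\mathbb E[\phi-\mathsf H_R\phi\mid\mathcal F_R]\big\|_2^2\le4\,\mathbb E\,\pi\big[(\sqrt f-\sqrt{\mathsf H_Rf})^2\big]\le8\,\mathbb E\,D_R(\sqrt f)\le\varepsilon^2 .$$
The last step holds because $D_R$ increases with $R$, and a fixed box is uniform in the original labels.

Also, $Y-p$ sums to zero on every line of $\Omega$. Hoeffding's inequality for sampling without replacement shows that, for any fixed staircase $\Gamma$ of width at least $m\ge N^\gamma$,
$$\mathbb P\big(\Gamma\text{ is not }\tfrac12m^{-1/4}\text{-level}\big)\le N^{-10}.\tag{10}$$

**Lemma 7.** *Let $\Gamma$ be a staircase of width at least $m\ge N^\gamma$, and let $E$ be the event that it is $m^{-1/4}$-level. For $A\subset\Gamma$ with $|A|\le2^d$,*
$$\big\|\mathbf 1_E\big(\nu(\xi_A\mid\mathcal F_\Gamma)-\pi(\xi_A\mid\mathcal F_\Gamma)\big)\big\|_2\le C_\gamma\,\varepsilon .$$

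*Proof.* Apply Lemma 4 to the difference of the two conditional laws, so that $M_0=0$. Let $S$ be a large constant depending on $\gamma$, and consider $S<s\le S+2^d$. By Lemma 6, the contribution of $\pi$ to $M_s$ is $O(N^{-1})$. By Lemmas 3 and 5, with (10) applied to the boxes $\widehat B_i$, the contribution of $\nu$ is $O(\varepsilon+N^{-1})$. Finally, $\varepsilon\ge N^{-1}$. ∎

### A.7 Exposing the table

We will choose $\delta=\gamma_d>\gamma_{d-1}>\dots>\gamma_0>0$, in this order. Put $s_j=\lceil N^{\gamma_j}\rceil$.

Expose a $j$-dimensional box with sides at least $s_j$ by the following recursion. If $j=0$, reveal the cell. Otherwise, while some side exceeds $s_{j-1}$, cut off the last slice in that direction and expose it recursively. When all sides equal $s_{j-1}$, reveal the remaining box at once.

Apply this procedure to $\Omega$, and call each set revealed in one step a *unit*. For a unit $U$, let $\Gamma$ and $\Gamma'=\Gamma\setminus U$ be the unexposed sets just before and just after it is revealed. Then $\Gamma$ is a staircase. If $U$ has dimension $j<d$, then $\Gamma'$ is a staircase of width at least $s_j$. If $j=d$, it is empty. The chain rule for relative entropy gives
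$$\operatorname{Ent}f=\sum_U\mathcal K(U),\qquad\mathcal K(U)=\mathbb E\,\mathrm{KL}\big(\nu(Y_U\in\cdot\mid\mathcal F_\Gamma)\,\big\|\,\pi(Y_U\in\cdot\mid\mathcal F_\Gamma)\big).\tag{11}$$
Every divergence here is at most $\log(1/\min\pi)\le CN$. An exceptional event as in (10) thus contributes at most $\varepsilon^2$.

**Lemma 8.** *A unit of dimension $0$ has $\mathcal K(U)\le C\varepsilon^2$. If $j\ge1$ and $\gamma_{j-1}$ is small enough in terms of $\gamma_j$, a unit of dimension $j$ has $\mathcal K(U)\le Cs_j\varepsilon^2$.*

*Proof.* Let $U=\{c\}$. When $\Gamma$ is $s_0^{-1/4}$-level, Lemma 6 keeps $\pi(Y_c=1\mid\mathcal F_\Gamma)$ away from $0$ and $1$. The divergence is then at most $C$ times the squared difference of the two means, and Lemma 7 applies.

Let $j\ge1$, and write $v=|U|$ and $b=\lceil s_j^{1/(5d)}\rceil$. Inside the $j$-dimensional box from which $U$ remains, fix a $j$-dimensional box $R\supset U$ of side $b$. The exponent $\gamma'$ in Lemma 6 for $\Gamma'$ depends only on $\gamma_j$. By the choice of $\gamma_{j-1}$, we may assume that each of the finitely many powers of $v$ below is much smaller than both $b$ and $N^{\gamma'}$.

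The set $\Gamma'\cup R$ is a staircase. Hence every $j$-dimensional cube $\sigma\subset R$ extends to a full cube $\tau\subset\widehat R$ with $\tau\setminus\sigma\subset\Gamma'$. Fix one extension for each $\sigma$.

*Step 1: the conditional law of $U$.* For an integer array $y$ on $\Omega\setminus\Gamma'$, let $Z(y)$ be the $\mu$-probability that the entries in $\Gamma'$ complete $y$ to the prescribed line sums. The marginal of $\pi$ outside $\Gamma'$ is $\hat\pi(y)=\mu(y)Z(y)/\mu(\Sigma)$. Call $y$ *regular* if $Z(y)>0$ and its completions make $\Gamma'$ $s_j^{-1/4}$-level.

Flipping $\tau\setminus\sigma$ is a bijection from the completions of $y$ with one alternating pattern $x$ there to the completions of $y+\sigma$ with the opposite pattern. Therefore
$$Z(y)\,\mathbb E[\chi^x\mid y]=Z(y+\sigma)\,\mathbb E[\chi^{1-x}\mid y+\sigma],$$
where the expectations are over $\mu$-weighted completions. By Lemma 6, $Z(y+\sigma)>0$ when $y$ is regular. If both arrays are regular, then
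$$Z(y+\sigma)/Z(y)=1+O(N^{-\gamma'}).\tag{12}$$

Let $E_1\in\mathcal F_\Gamma$ be the event that some filling of $U$ with $Z>0$ makes $\Gamma'$ $\frac12s_j^{-1/4}$-level. Its complement is negligible by (10). On $E_1$, adding $O(v)$ signed cubes of $R$ to that configuration keeps it regular and changes $Z$ by a factor $1+o(1)$.

The lines of $U$ extend to lines that miss $\Gamma'$. By (1) and (12), on $E_1$ the conditional $\pi$-law of $Y_U$ is therefore within a factor $2$ of $\mu$ conditioned on the line sums of $U$. In particular, its atoms have mass at least $e^{-Cv}$, and the divergence in (11) is at most $Cv$.

*Step 2: gradients of the marginal density.* Let $\hat\nu$ be the marginal of $\nu$ outside $\Gamma'$, and put $g=\sqrt{\hat\nu/\hat\pi}$. Define
$$e(\sigma)=\sum_y\hat\pi(y)\,\big(g(y)-g(y+\sigma)\big)^2,$$
where $y$ and $y+\sigma$ are both binary and regular. We claim that
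$$\mathbb E\,e(\sigma)\le C\varepsilon^2.\tag{13}$$

Let $H$ and $H'$ be the events that $\tau\setminus\sigma$ has pattern $x$ and $1-x$, respectively. Put
$$\alpha(y)=\pi(f\mid y,H)^{1/2},\qquad\alpha'(y+\sigma)=\pi(f\mid y+\sigma,H')^{1/2}.$$
Flipping $\tau$ maps the first conditional measure to the second. Also $\pi(H\mid y)\ge1/C$ by Lemma 6. The triangle inequality in $L^2$ gives
$$\sum_y\hat\pi(y)\,\big(\alpha(y)-\alpha'(y+\sigma)\big)^2\le C\,D_\tau(\sqrt f).$$
Next, $\alpha(y)^2=g(y)^2\,\nu(H\mid y)/\pi(H\mid y)$, so
$$\hat\pi(y)\big(\alpha(y)-g(y)\big)^2\le C\,\hat\nu(y)\big(\nu(H\mid y)-\pi(H\mid y)\big)^2 .$$
By Lemma 7 on $\Gamma'$, the expected sum of the right side is $O(\varepsilon^2)$. The same holds for $\alpha'$, because $\hat\pi(y)\le C\hat\pi(y+\sigma)$. This proves (13).

*Step 3: storage cells.* Let $O$ be the set of cells of $R$ that share no free coordinate with $U$. For $c\in U$ and $o\in O$, call the cube spanned by $c$ and $o$, with $c$ removed, a *gadget*. It has type $+$ if the cube would alternate with a $0$ at $c$, and type $-$ if it would alternate with a $1$ at $c$. Flipping an alternating cube changes $c$ and reverses the type.

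Let $n_c^\pm$ be the average over $o\in O$ of the normalized indicator of type $\pm$. Put
$$E_2=E_1\cap\{|n_c^\pm-1|\le v^{-2}\text{ for all }c\in U\text{ and both signs}\}\in\mathcal F_\Gamma .$$
We have $|n_c^\pm-1|\le h(c,\widehat R)+Cv/b$. Apply (10) and Lemma 5 to $\widehat R$, with $r$ large in terms of $\gamma_j$. Markov's inequality gives $\mathbb P(E_1\setminus E_2)\le Cv^{2r+1}\varepsilon^2$. By Step 1, this event contributes at most $Cv^{2r+2}\varepsilon^2$ to $\mathcal K(U)$.

*Step 4: paths.* Fix the environment. Start from a configuration $y$ in $E_2$, with weight $\hat\pi(y)$. Obtain $y'$ by resampling $U$ from $\mu$ conditioned on its line sums. Independently, sample $z^*$ on $U$ from the unconditioned measure $\mu$.

For each $c\in U$ and each type, choose a list of $v+1$ gadgets of that type. Choose them independently, with probabilities proportional to their normalized indicators, and condition on all of them being disjoint. The conditioning has probability $1-O(v^4/b)$. There are $L=2v(v+1)$ gadgets, so a given choice has probability at most
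$$C|O|^{-L}\prod_{i=1}^L\chi_i(y),\tag{14}$$
where $\chi_i$ is the normalized indicator for the $i$-th gadget.

Let $x$ be an integer array on $U$ and $z$ a binary one, with $|x-z|\le v+1$. Define a binary configuration $[x,z]$ from $y$ as follows. Put $z$ on $U$. For each $c$, reverse the first $|z_c-x_c|$ gadgets in the list of type $\operatorname{sign}(z_c-x_c)$. Then $[y_U,y_U]=y$ and $[y'_U,y'_U]=y'$.

Changing one entry of $z$ is a single cube flip in $R$. So is adding the same signed cube of $U$ to both $x$ and $z$, provided $z$ stays binary. We join $y$ to $y'$ in three stages.

1. Keep $x=y_U$, and change $z$ from $y_U$ to $z^*$ one cell at a time.
2. Change $x$ to $y'_U$ using the cubes in (1). For each cube, set its corners in $z$ to the required alternating pattern, flip it, and restore $z=z^*$.
3. Change $z$ from $z^*$ to $y'_U$ one cell at a time.

Insert idle steps so that the schedule is deterministic, with length $O(v)$. By Step 1, all configurations on the path are regular and have $Z$ within a factor $2$ of $Z(y)$.

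We claim that, at any fixed time, the total weight of paths at a configuration $\tilde y$ is at most $C\hat\pi(\tilde y)$. Write $y_{\rm out}$ for the part of $y$ outside $U$. First fix $(y_U,y'_U,z^*)$. This determines $z$ and which list positions are reversed. Given the gadgets, $\tilde y$ then determines $y$, and
$$\mu(y_{\rm out})\prod_i\chi_i(y)=\mu(\tilde y_{\rm out})\prod_i\tilde\chi_i(\tilde y),$$
where $\tilde\chi_i$ refers to the current type of the gadget. Both sides equal the product of the Bernoulli weights outside $U$ and the gadgets.

The averages $n_c^\pm$ at $\tilde y$ differ from those at $y$ by $O(v^2/b)$. So the sum of $|O|^{-L}\prod_i\tilde\chi_i(\tilde y)$ over all gadget choices is at most $(1+2v^{-2})^L\le C$. By (14), the weight in question is at most
$$C\,\frac{Z(\tilde y)\,\mu(\tilde y_{\rm out})}{\mu(\Sigma)}\ \Pr(z=\tilde y_U),$$
where the last probability is computed with $y_U$ drawn from $\mu$. In that experiment $y_U$ and $y'_U$ both have law $\mu$ and are independent of $z^*$. Apart from at most $2^d$ fixed cells, $z$ therefore has law $\mu$. Hence $\Pr(z=\tilde y_U)\le C\mu(\tilde y_U)$, proving the claim.

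*Step 5: conclusion.* By Step 1, the claim, and Cauchy–Schwarz along the paths,
$$\hat\pi\big[\mathbf 1_{E_2}\operatorname{Var}_{\hat\pi}(g\mid\mathcal F_\Gamma)\big]\le Cv^2\sum_{\sigma\subset R}e(\sigma).$$
Every finite probability space with smallest atom $\rho_{\min}$ satisfies $\operatorname{Ent}(g^2)\le C\log(2/\rho_{\min})\operatorname{Var}g$ (Diaconis and Saloff-Coste, 1996, Appendix). Here $\rho_{\min}\ge e^{-Cv}$, and there are at most $2b^{2d}$ signed cubes $\sigma$. By (13) and Step 3,
$$\mathcal K(U)\le C\big(v^3b^{2d}+v^{2r+2}\big)\varepsilon^2\le Cs_j\varepsilon^2.\qquad∎$$

### A.8 Proof of Theorems 1 and 2

*The logarithmic Sobolev inequality.* There are at most $N$ units of dimension $0$. For $j\ge1$, the $j$-dimensional boxes that enter the recursion are disjoint and have at least $s_j$ cells each. So there are at most $N/s_j$ units of dimension $j$. By (9), (11), Lemma 8 and homogeneity,
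$$\operatorname{Ent}(g^2)\le CN\,\mathcal E(g)+\frac CN\,\pi(g^2).\tag{15}$$

If $g$ is supported on a set of measure at most $1/2$, then $\operatorname{Ent}(g^2)\ge(\log2)\,\pi(g^2)$. Thus (15) gives $\pi(g^2)\le CN\mathcal E(g)$. Applying this to the positive and negative parts of $g$ minus a median yields
$$\operatorname{Var}g\le CN\,\mathcal E(g).\tag{16}$$
The inequality $\operatorname{Ent}(g^2)\le\operatorname{Ent}((g-\pi g)^2)+2\operatorname{Var}g$ of Rothaus (1985), together with (15) and (16), gives the required bound.

*The upper bound on mixing.* If a reversible positive semidefinite kernel satisfies $\operatorname{Ent}(g^2)\le L\,\mathcal E(g)$, then $\operatorname{Ent}(Pf)\le(1-1/L)\operatorname{Ent}f$ (Miclo, 1997). The initial entropy is at most $CN$. Pinsker's inequality gives $t_{\rm mix}(\alpha)\le CN\log(N/\alpha)$.

*The lower bound.* Put $\bar Y_c=Y_c-\pi(Y_c)$. Lemma 6 with $\Gamma=\Omega$ gives $\operatorname{Var}Y_c\ge1/C$, and clearly $\mathcal E(Y_c)\le C/N$. Jensen's inequality for the spectral measure yields
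$$\langle\bar Y_c,P^t\bar Y_c\rangle_\pi\ge C^{-1}(1-C/N)^t .$$
Take $t=\lfloor\theta N\log N\rfloor$ with $\theta$ small. Summing over $c$ shows that, for some starting table $y$, the statistic $\Phi(Y)=\sum_c\bar y_c\bar Y_c$ has mean at least $N^{0.9}$ at time $t$. Under $\pi$ it has mean $0$, and variance $O(N)$ by (16).

Resample the randomness of one update and keep that of all the others. This creates at most $2K^d$ disagreements. When there are $D$ disagreements, a later update adds at most $K^d$, and does so with probability at most $K^dD/N$. The final number of disagreements thus has second moment at most $C(1+C/N)^t\le N^{0.1}$. By the Efron–Stein inequality, $\Phi$ has variance $O(tN^{0.1})$ at time $t$. Chebyshev's inequality now shows that the distance from $\pi$ at time $t$ is $1-o(1)$. ∎
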